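# The Communication Cost of Equilibrium with Limited ID Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Bank, Sulamy and Waserman showed that fair Leader Election withstands duplications chosen in advance when $id$s come from a space of size $L$ and the number of agents is uniform between a threshold $t\approx L/5$ and $L$. Their algorithms begin by learning all $id$s. We ask how much of this communication can be saved, using messages of $O(\log L)$ bits.

Let $s=L-t$, with $t\ge L/5$ and $s\ge\sqrt L\log L$. Consider a fair algorithm with polynomial expected running time that is in equilibrium whatever the agents believe about the topology. We prove that it sends $\Omega(s^2/\log^2L)$ messages on a ring with one chord, and takes $\Omega(s^2/(L\log^2L))$ rounds on a network of logarithmic diameter. At $t\approx L/5$ the bounds improve to $\Omega(L^2/\log L)$ and $\Omega(L/\log L)$, within a logarithmic factor of flooding all $id$s.

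Conversely, for $t\ge0.51L$ and degrees at most $L/\log^2L$, we give an algorithm that sends $O(s^2/L+\log L)$ expected messages per link. It is an exact equilibrium against a single agent, even one that duplicates adaptively. Thus, in bounded-degree networks with $\sqrt L\log L\le s\le0.49L$, equilibrium costs $(L-t)^2$ messages, up to logarithmic factors.

## 1 Introduction

A rational agent in a fair election can improve its chances by posing as several agents. Bank, Sulamy and Waserman [4] observed that a small $id$ space discourages this, since an invented $id$ may already belong to someone. With $L$ possible $id$s and $n\sim U[t,L]$ agents, they placed the minimal threshold for equilibrium between $0.2L$ and $0.21L$.

The threat works only if collisions are noticed. In [4], every algorithm therefore starts by learning all $id$s. Flooding them takes $O(L^2)$ messages and $O(L)$ rounds in a bounded-degree network. Obedient processors can elect a leader with a near-linear number of messages, in time proportional to the diameter [14]. How much of this gap is forced by incentives?

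The answer depends on the *slack* $s=L-t$. Informally, suppose an algorithm checks only the winner's $id$. A cheater then keeps its own chance, and gains a second one whenever its invented $id$ is vacant, which has probability about $s/L$. To cancel this gain, the algorithm must notice a collision that does not involve the winner with probability about $s/L$. Noticing one with constant probability is a set disjointness problem of size $s$. This suggests a cost of $s^2/L$ bits per link, which we show is correct up to logarithmic factors.

We prove the following, for large $L$ and messages of $O(\log L)$ bits.

- **Lower bound (Theorem 4.1).** Let $t\ge L/5$ and $s\ge\sqrt L\log L$. Suppose a fair algorithm runs in polynomial expected time and is in equilibrium for every belief under which $n$ is uniform. Then it sends $\Omega\big(s^2/(\log L\cdot\log(2L/s))\big)$ messages on a ring with one chord. The same expression divided by $L$ bounds the number of rounds from below at logarithmic diameter. The proof needs only one duplication, chosen at round $0$.

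- **Upper bound (Theorem 5.1).** Let $t\ge0.51L$, let degrees be at most $L/\log^2L$, and let $D$ be a known bound on the diameter. There is an always-correct, exactly fair algorithm that uses $O(s^2/L+\log L)$ messages per link and $O(D+s^2/L+\log L)$ rounds, in expectation. No deviation by a single agent is profitable, so the assumption in [4] that duplications are fixed in advance is not needed.

Thus, in bounded-degree networks at the threshold of [4], flooding all $id$s can be improved by at most a logarithmic factor. At the other end, $O(L\log L)$ messages suffice once $s\le\sqrt{L\log L}$.

### 1.1 Related Work

Abraham, Dolev and Halpern [1] introduced Leader Election for rational agents, and Afek et al. [2] gave the Wake-Up building block. Afek, Mansour, Rafaeli and Sulamy [3] studied duplication, or Sybil attacks [11], when collisions are negligible. For $n$ uniform on $[\alpha,\beta]$, they found that Leader Election has an equilibrium exactly when $\beta\le\alpha+1$. The closest work to ours is [4], which determines when collisions restore equilibrium but does not consider the cost of detecting them.

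Yifrach and Mansour [17] studied coalitions in asynchronous networks. Clementi et al. [9] obtained rational fair consensus with near-linear communication. They assume a complete graph, known $n$ and unforgeable $id$s, and their guarantee holds with high probability. We know of no earlier communication lower bound arising from duplication.

Our lower bound reduces to two-party communication across a cut, as in [10]. It uses the direct-sum method of Bar-Yossef et al. [5], and the idea of Braverman and Moitra [7] and Göös and Watson [13] that the cost of disjointness is linear in a small advantage. Our algorithm uses Chaum's cancelling masks [8], packed secret sharing [12, 16] with an honest majority as in [6], and the recovery of a small set from a short algebraic sketch as in [15]. What is new is the reduction from equilibrium, and an election that remains an exact equilibrium while usually inspecting only $O(s)$ $id$s beyond a small committee.

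## 2 Model

The network is a synchronous, simple, $2$-vertex-connected graph with $n\in[t,L]$ agents. Their $id$s form a uniformly random injection into $[1,L]$, independent of the graph. An $id$ that nobody holds is *vacant*.

Each agent initially knows its $id$, its numbered ports, $L$, $t$, and an upper bound $D$ on the diameter. The bound $D=L$ is always valid. Agents have private randomness and see only their own links.

We add to the model of [4] the usual bandwidth limit: in each round, a link carries at most one $O(\log L)$-bit message in each direction. Costs are expectations in executions without deviations. Throughout, $L$ is sufficiently large, $s=L-t$, and logarithms are in base $2$.

### 2.1 Leader Election

Each agent halts with output $0$ or $1$, or aborts. An outcome is *legal* if one agent outputs $1$ and all others output $0$. The agent that outputs $1$ in a legal outcome *wins*. Winning has utility $1$, and everything else has utility $0$.

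An algorithm is *fair* if, on each network for which it is intended, the outcome is legal with probability $1$ and each agent wins with probability $1/n$. The lower bound needs fairness only on average over $id$s. Our algorithm is fair for every assignment.

### 2.2 Equilibrium

An agent's *belief* is a distribution over the graph and its own position in it. A belief is *uniform* if $n\sim U[t,L]$ under it.

**Definition 2.1 (Equilibrium).** An algorithm is in equilibrium for a belief if an agent with this belief, whatever its $id$, cannot increase its probability of winning by using another strategy while all other agents are honest.

This also excludes deviations that begin in the middle of an execution, since behaving honestly until then is part of a strategy.

The calculation in [4] does not refer to the topology, so it applies to every uniform belief. Each part of our lower bound uses one explicit uniform belief. Our algorithm is in equilibrium for all beliefs, including exact knowledge of the graph.

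## 3 Solution Basis

This section turns equilibrium into a requirement that the algorithm react to collisions. Here and in Section 4, assume $t\ge L/5$ and $s\ge\sqrt L\log L$, and put $\ell=\lfloor s/480\rfloor$.

### 3.1 Constructing the Networks

We need networks in which the position of one of the cheater's identities says nothing about the position of the other.

**Definition 3.1 (Frame).** A *frame* consists of a $2$-connected graph $G_N$ on $N$ nodes with fixed port numbers, a set $W_N$ of at least $N/4$ nodes, and a nonempty family of *clusters* $(A,U)$ such that:

1. $U\subseteq A$, $A\cap W_N=\varnothing$, $|U|=\ell$ and $|A|\le3\ell$.
2. Exactly two links leave $A$.
3. Any $u\in U$ and $w\in W_N$ have degree $2$ and distance at least $3$, and $G_N-\{u,w\}$ is connected.

We use two families of frames, each defined for $t<N\le L+1$. Note that $\ell\le N/120$.

**Ring with a chord.** Take the ring $0,\dots,N-1$ and add the link $\{0,\lfloor N/2\rfloor\}$. Let $W_N=\{\lfloor N/2\rfloor+1,\dots,N-1\}$. The clusters $A=U$ are all runs of $\ell$ consecutive nodes within $\{2,\dots,\lfloor N/2\rfloor-2\}$. There are at least $N/4$ clusters, and each link leaves at most two of them.

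**Double trees.** A *double tree* consists of two copies of a balanced full binary tree, with corresponding leaves identified. With $j$ leaves it has $3j-2$ nodes. Let $A$ be a double tree whose leaf set $U$ has size $\ell$. Take another whose leaf set $W_N$ has size $\lfloor(N+4)/3\rfloor-\ell$. Join their roots by two disjoint links, and subdivide one of these links at most twice to obtain $N$ nodes.

The four roots lie on a cycle, and every node lies on a path between two of them, so the graph is $2$-connected. A double tree stays connected when one leaf is removed, which gives the last part of property 3. The diameter is $O(\log L)$.

In either family, let $G_N/uw$ be obtained by merging $u$ and $w$ into one agent. Its ports $1,2$ are those of $u$, and its ports $3,4$ are those of $w$. By property 3, this graph is simple and $2$-connected. The merged agent has degree $4$, and all others have degree at most $3$.

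The merged agent holds the following uniform belief. First $n\sim U[t,L]$ is drawn, and $N=n+1$. Then a cluster $(A,U)$ and a node $u\in U$ are drawn uniformly. Finally, $w\in W_N$ is drawn uniformly and independently. The network is $G_N/uw$.

### 3.2 Constructing the Equilibrium Condition

Fix a fair algorithm and $t<N\le L$. Let $\mathcal E$ be the event that its execution on $G_N$ ends legally with a leader in $W_N$. With distinct $id$s, $\Pr[\mathcal E]=|W_N|/N$.

Write $\Pr_{u,v}$ for the experiment in which all nodes except $u$ receive uniformly random distinct $id$s, and $u$ receives the $id$ of $v$. Define

$$\psi(u,v)=\frac{|W_N|}{N}-\Pr\nolimits_{u,v}[\mathcal E],\qquad S_N=\mathbb E_{(A,U),\,u}\sum_{v\ne u}\psi(u,v).$$

Thus $\psi\le1$ measures the reaction to a collision, whether the algorithm aborts or elects someone outside $W_N$.

**Lemma 3.2.** If the algorithm is in equilibrium for the belief above, then

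$$\sum_{N=t+1}^{L}\frac{S_N}{L|W_N|}\ \ge\ \frac{s^2}{4L^2}.\tag{1}$$

*Proof.* The merged agent simulates $u$ and $w$ as separate honest nodes. It gives $w$ its true $id$, and gives $u$ a uniform element of $[1,L]$, possibly the same one. It wins whenever the resulting execution on $G_N$ ends legally with leader $u$ or $w$. We average over its true $id$.

Fix $N\le L$. With probability $(L-N+1)/L$ there is no collision, and the cheater then wins with probability at least $2/N$.

For each $v\ne u$, node $u$ collides with $v$ with probability $1/L$. The execution on $G_N$ is independent of the choice of $w$. In this case $w$ is therefore the legal leader with probability

$$\frac{\Pr_{u,v}[\mathcal E]}{|W_N|}=\frac1N-\frac{\psi(u,v)}{|W_N|}.$$

The cheater's utility is thus at least

$$\frac{2(L-N+1)+(N-1)}{LN}-\frac{S_N}{L|W_N|}=\frac1N+\frac{L-N+1}{LN}-\frac{S_N}{L|W_N|}.$$

For $N=L+1$ it is at least $0$. By equilibrium, the sum of these bounds is at most $\sum_{n=t}^L1/n$. Hence

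$$\sum_{N=t+1}^L\frac{S_N}{L|W_N|}\ge\sum_{N=t+1}^L\frac{L-N+1}{LN}-\frac1t\ge\frac{s^2}{2L^2}-\frac5L\ge\frac{s^2}{4L^2}.\qquad\square$$

## 4 Lower Bound

We now show that Equation (1) cannot hold with little communication.

**Theorem 4.1.** Let $t\ge L/5$ and $s\ge\sqrt L\log L$, and put

$$B=\frac{s^2}{L\,\log L\,\log(2L/s)}.$$

Consider a fair algorithm for networks of degree at most $4$ and diameter at most $D$. Suppose it takes $L^{O(1)}$ expected rounds and is in equilibrium for every uniform belief.

1. If $D=L$, then for some $n\in[t,L]$ it sends $\Omega(LB)$ expected messages on an $n$-node ring with one chord.
2. If $D\ge c\log L$, for a suitable absolute constant $c$, then for some $n\in[t,L]$ it takes $\Omega(B)$ expected rounds on an $n$-node network of maximum degree $3$ and diameter $O(\log L)$.

**Corollary 4.2.** Under these assumptions, if $L/5\le t\le0.99L$, the two bounds are $\Omega(L^2/\log L)$ messages and $\Omega(L/\log L)$ rounds.

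### 4.1 Reacting to a Collision

Let $h^2(\pi,\pi')=\frac12\sum_\tau\big(\sqrt{\pi(\tau)}-\sqrt{\pi'(\tau)}\big)^2$. We use the following fact from [5]: if $Z$ is a uniform bit and $T$ has distribution $\pi_Z$, then $I(T;Z)\ge h^2(\pi_0,\pi_1)$.

The next claim is a version of the small-advantage argument of [7, 13].

**Claim 1.** For $x,y\in\{0,1\}$, let $\pi_{xy}(\tau)=f_x(\tau)g_y(\tau)$, with nonnegative factors on a countable set. If $\pi_{00},\pi_{01},\pi_{10}$ are probability distributions, then every set $\mathcal E$ satisfies

$$\pi_{01}(\mathcal E)+\pi_{10}(\mathcal E)-\pi_{00}(\mathcal E)-\pi_{11}(\mathcal E)\le6\big(h^2(\pi_{00},\pi_{01})+h^2(\pi_{00},\pi_{10})\big).$$

*Proof.* Fix $\tau$, and let $\alpha,\beta,\gamma$ be the square roots of $\pi_{00}(\tau),\pi_{01}(\tau),\pi_{10}(\tau)$. It suffices to bound $\beta^2+\gamma^2-\alpha^2-\pi_{11}(\tau)$ by $3(\beta-\alpha)^2+3(\alpha-\gamma)^2$.

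This is immediate if $\alpha=0$. Otherwise $\pi_{11}(\tau)=\beta^2\gamma^2/\alpha^2$, and the expression equals

$$(\beta^2-\alpha^2)\cdot\frac{\alpha^2-\gamma^2}{\alpha^2}.$$

If it is positive, we may assume by symmetry that $\beta>\alpha>\gamma$. The first factor equals $(\beta-\alpha)^2+2\alpha(\beta-\alpha)$. The second is at most $\min\{1,2(\alpha-\gamma)/\alpha\}$. Their product is at most

$$(\beta-\alpha)^2+4(\beta-\alpha)(\alpha-\gamma)\le3(\beta-\alpha)^2+2(\alpha-\gamma)^2.\qquad\square$$

For a cluster $(A,U)$ of $G_N$, let $T_A$ list the messages on the two links leaving $A$, with their links, directions and rounds. Append two bits. One says whether all nodes of $A$ output $0$. The other says whether the outputs outside $A$ consist of a single $1$, located in $W_N$, and zeros. Then $T_A$ determines $\mathcal E$. Its entropy $H(T_A)$ always refers to uniformly random distinct $id$s.

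**Lemma 4.3.** Let $t<N<L$ and $k=\min\{\ell,L-N\}$. For uniform $u\in U$ and $v\notin A$,

$$\mathbb E_{u,v}\,\psi(u,v)\le12H(T_A)/k.$$

*Proof.* Choose uniformly distinct nodes $u_1,\dots,u_k\in U$ and distinct nodes $v_1,\dots,v_k\notin A$. Choose uniformly $N+k$ distinct $id$s, consisting of a default for each node and $k$ spares. Denote all these choices by $R$.

Given $X,Y\in\{0,1\}^k$, node $u_i$ uses the $i$th spare if $X_i=1$, and $v_i$ uses it if $Y_i=1$. All other nodes use their defaults. If no coordinate has $X_i=Y_i=1$, the $id$s form a uniform injection. If exactly one does, we obtain the experiment $\Pr_{u,v}$ for uniform $u\in U$ and $v\notin A$.

Independently for each $i$, let a uniform bit $C_i$ select which of $X_i,Y_i$ is set to $0$, and let the other be uniform. The pairs are independent given $C$ and $R$, so

$$\sum_{i=1}^kI(T_A;X_i,Y_i\mid C,R)\le H(T_A).\tag{2}$$

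Fix $i$, $R$, and all $C_j$ with $j\ne i$. For a finite transcript $\tau$, let $\pi_{xy}(\tau)$ be its probability when $(X_i,Y_i)=(x,y)$ and the other pairs are drawn as above.

The remaining randomness inside $A$ is independent of that outside $A$. The transcript is $\tau$ exactly when each side, on receiving the messages in $\tau$, produces its own part of $\tau$. Hence $\pi_{xy}(\tau)=f_x(\tau)g_y(\tau)$.

Under this conditioning, the fact from [5] gives

$$I(T_A;X_i,Y_i\mid C_i)\ge\tfrac12\big(h^2(\pi_{00},\pi_{01})+h^2(\pi_{00},\pi_{10})\big).$$

Apply Claim 1 and average over the conditioning. By fairness, each of $\pi_{00}(\mathcal E)$, $\pi_{01}(\mathcal E)$ and $\pi_{10}(\mathcal E)$ averages to $|W_N|/N$. The remaining term averages to $\mathbb E_{u,v}\Pr_{u,v}[\mathcal E]$. Therefore

$$\mathbb E_{u,v}\,\psi(u,v)\le12\,I(T_A;X_i,Y_i\mid C,R).$$

Summing over $i$ and using (2) proves the lemma. $\square$

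The next claim accounts for information conveyed by silence.

**Claim 2.** If $M_A$ is the number of messages in $T_A$, then $H(T_A)=O(1+\mathbb E[M_A]\log L)$.

*Proof.* Let the integer $\rho=L^{O(1)}$ bound the expected number of rounds. For each message, let $g$ be the number of rounds since the previous one, or since the start. Write $\lfloor g/\rho\rfloor$ in unary. Write $g\bmod\rho$, the link, the direction and the contents in $O(\log L)$ bits.

The gaps sum to at most the running time, so the unary parts have expected total length at most $\mathbb E[M_A]+1$. Adding continuation flags and the two final bits gives a prefix-free code. Its expected length bounds the entropy. $\square$

### 4.2 Proof of Theorem 4.1

Fix either family of frames. Let $\mu$ be the maximum, over $t<N<L$, of the average of $H(T_A)$ over clusters. Put $q_0=1$, and for $r\ge1$ put

$$q_r=\min\Big\{1,\frac{12\mu}{\min\{\ell,r\}}\Big\}.$$

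Use $\psi\le1$ for $v\in A$, and both this bound and Lemma 4.3 for $v\notin A$. This gives $S_N\le3\ell+Lq_{L-N}$. Since $|W_N|\ge L/20$, Equation (1) implies

$$\sum_{r=0}^{s-1}(3\ell+Lq_r)\ge\frac{s^2}{80}.$$

As $3\ell s\le s^2/160$, we obtain $\sum_{r<s}q_r\ge s^2/(160L)$.

Let $r_0=\lfloor s^2/(320L)\rfloor\ge1$. The terms with $r<r_0$ contribute at most $s^2/(320L)$, so

$$\frac{s^2}{320L}\le12\mu\sum_{r=r_0}^{s-1}\Big(\frac1\ell+\frac1r\Big)=O\big(\mu\log(2L/s)\big).$$

Thus $\mu=\Omega(B\log L)$, which tends to infinity with $L$. By Claim 2, for some $N$ the average of $\mathbb E[M_A]$ over clusters is $\Omega(B)$.

The ring with a chord has $\Omega(L)$ clusters, and each message is counted for at most two of them. This proves part 1. For double trees, at most four messages per round cross the boundary of $A$. This proves part 2. $\square$

## 5 Upper Bound

The following theorem matches the lower bound up to logarithmic factors.

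**Theorem 5.1.** Let $t\ge0.51L$. There is a fair algorithm for networks of maximum degree $\Delta\le L/\log^2L$ with these properties.

1. For every $id$ assignment, it uses $O(s^2/L+\log L)$ expected messages per link and $O(D+s^2/L+\log L)$ expected rounds.
2. On every such graph, a single deviating agent wins with probability at most $1/n$, over the coins and the other agents' $id$s. This holds for every strategy, even if the agent knows the graph.

**Corollary 5.2.** Let $\sqrt L\log L\le s\le0.49L$, and fix a constant degree bound of at least $4$. Among fair algorithms with polynomial expected time that are in equilibrium for every uniform belief, the optimal worst-case expected number of messages is between $\Omega(s^2/\log^2L)$ and $O(s^2)$.

The algorithm repeatedly chooses a window of $O(s)$ $id$s, finds its vacant $id$s, and tries to draw a leader from it. A cheater must commit to any false claim before learning which $id$s are vacant. At least half the time nothing is drawn, so an agent outside the window still has something to lose.

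We may assume $s\ge1$, by lowering $t$ if necessary. Fix a prime $p\in(L,2L]$, regard $id$s as elements of $\mathbb F=\mathbb Z_p$, and put $d=\lceil\log2L\rceil$.

### 5.1 Building Blocks

An agent aborts if a required message is missing or malformed. Any honest abort gives the cheater utility $0$, so we follow executions only until the first one. Each step has a duration fixed by $D$ and previously agreed values, which keeps honest agents in step.

**Tree.** The agents repeat the following trial, which does not use $id$s.

1. Each agent becomes a candidate with probability $1/L$. Candidates flood invitations for $D$ rounds. Every other agent takes its first inviter as parent, breaking ties by port. Subtree sizes are summed upward.
2. A candidate whose count exceeds $L/2$ becomes a *root*. Roots grow a second forest in the same way, and its subtree sizes are summed.
3. Neighbors compare whether they joined the second forest, and abort on disagreement. Agents that did not join start another trial.

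Without deviations there is at most one root, and its second tree spans the network. A trial has exactly one candidate, and hence succeeds, with probability at least $1/(2e)$.

To *publish* a value, the root sends it down the tree. Then all neighbors compare their copies, aborting on disagreement. Honest agents induce a connected graph, so unless one aborts they all hold the same value. The cheater may have chosen that value.

**Committee.** The root receives a quota of $3d$. An agent with a positive quota becomes a *volunteer*, keeps one unit, and divides the rest among its children without exceeding their subtree sizes. Any other agent accepts only one quota, from its parent, of size at most $3d$.

Volunteers send their $id$s up the tree, and the root publishes a list of $3d$ distinct $id$s. Afterwards, any non-volunteer whose $id$ is listed aborts. The holder of the $j$th listed $id$ is *member* $j$. All listed $id$s are marked *present*.

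**Claim 3.** Under any deviation, at most $3d(2\Delta+1)=o(L)$ honest agents volunteer.

*Proof.* The honest subtrees of different candidates are disjoint. At most one can count more than $L/2$ without receiving a count from the cheater, and at most $\Delta$ receive such a count. There are thus at most $\Delta+1$ honest roots. Every unit kept by an honest volunteer starts at an honest root or enters through a link of the cheater. Each of these sources supplies at most $3d$ units. $\square$

**Blind-Sum.** Each agent $v$ has an input $x_v\in\mathbb F^d$.

1. Agent $v$ chooses a uniform polynomial $P_v$ of degree below $2d$ whose values at $3d+1,\dots,4d$ are $x_v$. It sets $y_v=(P_v(1),\dots,P_v(3d))$. If it is member $j$, it adds a private uniform pad to coordinate $j$.
2. It sends a fresh uniform mask in $\mathbb F^{3d}$ on each link. Let $z_v$ be $y_v$ plus the masks sent, minus the masks received.
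3. The $z_v$ are summed up the tree, and the total $Z$ is published.
4. The members send their pads up the tree, and the vector of pads is published. A member aborts if its own entry is wrong.
5. Everyone subtracts the pads from $Z$, and aborts unless the entries agree with a polynomial of degree below $2d$. Its values at $3d+1,\dots,4d$ are the result.

Inputs of any length $r$ are padded and split into pieces of length $d$, and each step is completed for all pieces before the next begins. With pipelining, the cost is $O(r+d)$ messages per link and $O(D+r+d)$ rounds.

**Lemma 5.3.** Fix the execution before a call of Blind-Sum, and suppose at least $2d$ members are honest. Let $V$ be the cheater's view after step 3, together with all honest $z_v$.

1. The distribution of $V$ does not depend on the honest inputs.
2. There is an offset $\delta$, determined by $V$, such that the result is $\delta+\sum_{v\text{ honest}}x_v$ unless an honest agent aborts.

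*Proof.* The pieces use independent randomness, so we describe one piece. Let $P=\sum P_v$ and $Y=\sum y_v$, summing over honest agents.

The polynomial $P$ is uniform subject to its $d$ prescribed values. Its values at any $d$ further points are therefore independent and uniform. At most $d$ coordinates of $Y$ lack an honest pad, so $Y$ is uniform for every choice of inputs.

Condition on the masks on the cheater's links. These are independent of $Y$ and of the other masks. Since the honest graph is connected, the net contributions of its internal masks are uniform subject to summing to zero. Indeed, one mask on each link of a spanning tree already parametrizes all such contributions bijectively. As $Y$ is uniform, the honest $z_v$ are independent and uniform. Honest behavior in step 3 depends on the inputs only through these vectors, proving part 1.

The view $V$ determines $Y$, and also the published $Z$ if step 3 ends without an abort. Otherwise set $\delta=0$. Let $P'$ be the polynomial of degree below $2d$ that agrees with $Z-Y$ at the indices of the first $2d$ honest members.

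If these members accept their published pads, the entry obtained in step 5 at each such index $j$ is $P(j)+P'(j)$. The only polynomial that can be accepted is then $P+P'$. Take $\delta=(P'(3d+1),\dots,P'(4d))$. $\square$

**Coin.** Run Blind-Sum on independent uniform field elements. By Lemma 5.3, the honest sum plus $\delta$ is uniform. The cheater can only let this value stand or cause an abort.

**Census$(Q,k)$.** Here $Q$ is a set of unmarked $id$s and $k<p$. For a set $S$ of $id$s, define

$$\sigma_k(S)=\Big(\sum_{i\in S}i^j\Big)_{j=0}^k\in\mathbb F^{k+1}.$$

Coordinate $0$ determines $|S|$. If $|S|\le k$, Newton's identities recover the polynomial whose roots are $S$, so $\sigma_k(S)$ determines $S$.

1. Run Blind-Sum on the inputs $\sigma_k(\{id_v\}\cap Q)$, obtaining $c$. Let $m=(|Q|-c_0)\bmod p$, and abort if $m>s$.
2. Sum the vectors $\sigma_m(\{id_v\}\cap Q)$ up the tree, without masks. The root subtracts the sum from $\sigma_m(Q)$, recovers the set $M$ of vacant $id$s in $Q$, and publishes it.
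3. An agent aborts if its own $id$ is in $M$, or if $M$ is not an $m$-element subset of $Q$ with $\sigma_k(Q\setminus M)=c$. Otherwise it marks $M$ *absent* and $Q\setminus M$ *present*.

### 5.2 Leader Election

The parameters are as follows. The quantity $\varepsilon$ is used only in the analysis.

| Range | Window size $b$ | Iteration $J$ of the full census | $\varepsilon$ |
|---|---|---|---|
| $s\le L/32$ | $8s$ | $\lfloor L/(2b)\rfloor+1$ | $4s/L$ |
| $s>L/32$ | $1$ | $1$ | $1/2$ |

Also put $k=\lceil192s^2/L\rceil+d$ and $\theta=\lfloor p/(2b)\rfloor/p$. Then $1/4\le\theta b\le1/2$. Fix $b$ disjoint subsets of $\mathbb F$, each of size $\theta p$.

After Tree and Committee, perform iterations $i=1,2,\dots$:

1. If $i=J$, run Census on all unmarked $id$s, with parameter $s+1$.
2. Obtain $r$ from Coin. The window is $I=\{r,\dots,r+b-1\}\subseteq\mathbb F$.
3. If $i<J$, run Census on the unmarked $id$s in $I$, with parameter $k$.
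4. Run Coin again. If it falls in the $j$th fixed subset, draw the $j$th element of $I$. Otherwise draw nothing.
5. If an $id$ marked present was drawn, its holder outputs $1$ and everyone else outputs $0$. Otherwise continue.

*Proof of fairness and of Theorem 5.1(1).* Without deviations, nobody aborts and all marks are correct. In each iteration, each agent's $id$ is drawn with probability $\theta b/p$. An iteration ends the election with probability $n\theta b/p\ge1/16$. The election is therefore fair, and takes at most $16$ iterations in expectation.

A window contains at most $sb/p=O(s^2/L)$ vacant $id$s in expectation. Steps 2–4 thus cost $O(s^2/L+\log L)$ expected messages per link in each iteration.

The full census costs $O(s+d)$ messages per link. It is reached with probability at most $(15/16)^{J-1}=O(1/J)=O(s/L)$. Tree and Committee cost $O(d)$ expected messages per link. Pipelining gives the bound on rounds. $\square$

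### 5.3 Equilibrium

Fix the graph, the cheater and its $id$. Call an honest agent *exposed* if it volunteered or its $id$ is marked. The *pool* consists of the unmarked $id$s that belong to neither the cheater nor an honest volunteer.

Between building blocks, we reveal to the cheater the current *state*: all past messages and random choices, and the $id$ of every exposed agent. This can only help it. We consider only states with no honest abort.

**Claim 4.** Given a state, the $id$s of the unexposed honest agents form a uniform injection into the pool. Before any census, any $j$ specified pool $id$s are all vacant with probability at most $\varepsilon^j$. The same holds just before agents check the published committee list.

*Proof.* An unexposed agent would have behaved identically with any other pool $id$. All injections into the pool therefore give the state the same likelihood.

If $s\le L/32$, the windows inspected before iteration $J$ cover at most $L/2$ $id$s. By Claim 3, the pool has at least $L/4$ elements at the times in question. If $s>L/32$, only one census takes place, and the pool has at least $0.98L$ elements before it, while $s\le0.49L$.

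In both cases the vacant fraction of the pool is at most $\varepsilon$. The vacant $id$s form a uniform subset of fixed size, which gives the bound. $\square$

A *fake* is a vacant $id$ marked present.

**Lemma 5.4.** Fix a state with at least $2d$ honest members, just before Census$(Q,k')$. The view $V$ in its Blind-Sum is independent of the unexposed $id$s. It determines one of two alternatives:

- **(a)** There is a set $F$ such that, if no honest agent aborts, the new fakes are exactly $F$. The conditional probability of no abort is at most $\varepsilon^{|F|}$.
- **(b)** An honest agent aborts unless $Q$ contains at least $k'$ vacant $id$s.

*Proof.* Unexposed $id$s affect Blind-Sum only through its inputs, so independence follows from Lemma 5.3.

Let $O$ be the set of honest $id$s in $Q$. If nobody aborts, then $O\cap M=\varnothing$ and $\sigma_{k'}(Q\setminus M)=\sigma_{k'}(O)+\delta$. Hence $F'=Q\setminus(M\cup O)$ satisfies

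$$\sigma_{k'}(F')=\delta.$$

Every element of $F'$, except possibly the cheater's own $id$, is vacant.

Read $\delta_0$ as an integer in $[0,p-1]$. If $\delta_0>k'$, alternative (b) holds. Otherwise $\delta$ determines at most one possible set $F'\subseteq Q$. Remove the cheater's $id$ from it to obtain $F$. If no such set exists, or $F$ is not contained in the pool, an abort is certain and (a) holds trivially. In the remaining case all of $F$ must be vacant, and Claim 4 gives (a). $\square$

**Lemma 5.5.** Consider a state at the start of an iteration, with at least $2d$ honest members and $f-1$ fakes. The cheater wins from this state with probability at most $f/n$.

*Proof.* We bound the probability of winning within $R$ further iterations by induction on $R$, and then let $R\to\infty$. The case $R=0$ is trivial.

First consider a state just before step 2, with $f-1$ fakes. For a window $I$, let $g$ count its honest $id$s. Let $o$ count its fakes, together with the cheater's own $id$ if it lies in $I$. Define

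$$\Phi(I)=\theta o+\big(1-\theta(o+g)\big)\frac fn.$$

Since $o+g\le b$ and $\theta b\le1/2$, every $id$ assignment satisfies

$$\Phi(I)\ge\theta o+\frac f{2n}.\tag{3}$$

We claim that, once $I$ is selected, the cheater's winning probability is at most $\mathbb E[\Phi(I)]$, where the expectation is over unexposed $id$s. If step 3 runs a census, condition on its view $V$, which leaves their distribution unchanged. There are three cases.

*No census, or alternative (a) with $F=\varnothing$.* Step 4 draws each element of $I$ with probability $\theta$. Drawing an honest $id$ gives the cheater $0$. Drawing one of its $o$ $id$s gives at most $1$. Any other result gives at most $f/n$, by induction. Aborts only reduce these values, so the claim holds.

*Alternative (a) with $|F|=j\ge1$.* A census in step 3 implies $s\le L/32$. Thus $\varepsilon\le1/8$ and $\varepsilon\theta\le1/(4L)$. By induction, the winning probability is at most

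$$\varepsilon^j\Big(\theta(o+j)+\frac{f+j}n\Big)\le\theta o+\varepsilon\theta+\frac{2\varepsilon f}n\le\theta o+\frac f{2n}.$$

Here we used $j\varepsilon^j\le\varepsilon$ and $f+j\le2jf$. Now apply (3).

*Alternative (b).* Again $s\le L/32$, so $k\ge6b\varepsilon$. By Claim 4, the probability of no abort is at most

$$\binom bk\varepsilon^k\le\Big(\frac{eb\varepsilon}k\Big)^k\le2^{-k}\le\frac1{2L}\le\frac f{2n}.$$

Again (3) applies, and the claim is proved.

The window is uniform and independent of the $id$s. Since $\Phi\ge0$, aborting the Coin that selects it cannot improve the bound. We have $\mathbb E[o]=fb/p$ and $\mathbb E[g]=(n-1)b/p$. The winning probability before step 2 is therefore at most

$$\frac fn+\frac{\theta b}{p}\Big(f-\frac{(f+n-1)f}{n}\Big)=\frac fn-\frac{\theta b}{p}\cdot\frac{f(f-1)}n\le\frac fn.$$

It remains to account for a census in step 1. Its parameter is $s+1$, so alternative (b) forces an abort. Under alternative (a) with $j$ new fakes, the bound just proved gives a winning probability of at most $\varepsilon^j(f+j)/n$. This is at most $f/n$, since $\varepsilon\le1/2$. $\square$

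*Proof of Theorem 5.1(2).* Condition on the state in which the committee list has been published but not yet checked. Suppose $j$ listed $id$s belong to neither the cheater nor an honest volunteer. An honest agent aborts unless all of them are vacant. By Claim 4, they are all vacant with probability at most $2^{-j}$.

If $j\ge d$, this probability is already below $1/n$. Otherwise at most $j+1\le d$ listed $id$s are not honest, so at least $2d$ members are honest. Lemma 5.5 then bounds the winning probability by

$$2^{-j}\cdot\frac{1+j}n\le\frac1n.\qquad\square$$

## 6 Conclusions and Future Work

A limited $id$ space can replace knowledge of $n$, but enforcing it takes communication. In the range of Corollary 5.2, the cost is quadratic in the uncertainty $L-t$, up to logarithmic factors. At the threshold $t\approx L/5$ of [4], it is nearly that of telling every agent every $id$.

Several questions remain.

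1. Our bounds differ by a factor of $O(\log L\cdot\log(2L/s))$. We do not know the exact order.
2. The lower bound uses the chord, because merging two distant nodes of a ring creates a cut vertex. Algorithms intended only for rings may be much cheaper.
3. Theorem 5.1 assumes $t\ge0.51L$ and degrees at most $L/\log^2L$. Under uniform beliefs, is the same cost achievable against adaptive cheaters for $t\ge0.21L$ and all degrees?
4. A cheater in Knowledge Sharing may need many duplicates, and so cause many collisions. How much cheaper does this make deterrence?

## References

[1] I. Abraham, D. Dolev, and J. Y. Halpern. Distributed protocols for leader election: A game-theoretic perspective. In *DISC*, 2013.

[2] Y. Afek, Y. Ginzberg, S. Landau Feibish, and M. Sulamy. Distributed computing building blocks for rational agents. In *PODC*, 2014.

[3] Y. Afek, Y. Mansour, S. Rafaeli, and M. Sulamy. The role of a-priori information in networks of rational agents. arXiv:1910.02239. See also Y. Afek, S. Rafaeli, and M. Sulamy, arXiv:1711.04728.

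[4] D. Bank, M. Sulamy, and E. Waserman. Reaching distributed equilibrium with limited ID space. arXiv:1804.06197, 2018.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[6] M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.

[7] M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *STOC*, 2013.

[8] D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *J. Cryptology*, 1(1), 1988.

[9] A. Clementi, L. Gualà, G. Proietti, and G. Scornavacca. Rational fair consensus in the GOSSIP model. arXiv:1705.09566, 2017.

[10] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, and R. Wattenhofer. Distributed verification and hardness of distributed approximation. *SIAM J. Comput.*, 41(5), 2012.

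[11] J. R. Douceur. The Sybil attack. In *IPTPS*, 2002.

[12] M. Franklin and M. Yung. Communication complexity of secure computation. In *STOC*, 1992.

[13] M. Göös and T. Watson. Communication complexity of set-disjointness for all probabilities. *Theory of Computing*, 12, 2016.

[14] S. Kutten, G. Pandurangan, D. Peleg, P. Robinson, and A. Trehan. On the complexity of universal leader election. *J. ACM*, 62(1), 2015.

[15] Y. Minsky, A. Trachtenberg, and R. Zippel. Set reconciliation with nearly optimal communication complexity. *IEEE Trans. Inf. Theory*, 49(9), 2003.

[16] A. Shamir. How to share a secret. *Commun. ACM*, 22(11), 1979.

[17] A. Yifrach and Y. Mansour. Fair leader election for rational agents in asynchronous rings and networks. arXiv:1805.04778, 2018.
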